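# Sharp Minimax Constants for Stochastic Recursive Momentum in Compositional Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** STORM-Compositional follows the three factors of a compositional gradient by exponential moving averages, where SARAH-Compositional uses restarts. Their complexities have the same order. We ask whether the moving average is really better, and whether anything is better still. Consider a mean field with variance $\sigma^2$ and Lipschitz constant $L$, followed along steps of length $h$ with $B$ oracle calls per step. We prove that the minimax mean square error is $(2+o(1))\sigma Lh/B$. The lower bound covers all adaptive and nonlinear estimators that sample where the path has already been. STORM attains the constant $2$, while the best tunings of SARAH and PAGE give $4$ and $4\sqrt2$. In the compositional problem, STORM is optimal for the inner Jacobian and the outer gradient, constant included. For the inner value it loses exactly a factor of two, which a one-point recursion recovers. The proof rests on a Gaussian field with hyperbolic secant covariance, under which reusing a sample brings no advantage.

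## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}\ \Phi(x)=f(g(x)),\qquad f=\frac1n\sum_{i=1}^nf_i,\qquad g=\frac1m\sum_{j=1}^mg_j,$$

with smooth $f_i:\mathbb R^l\to\mathbb R$ and $g_j:\mathbb R^d\to\mathbb R^l$. Since $\nabla\Phi(x)=\partial g(x)^T\nabla f(g(x))$, a stochastic method has to follow the three means $g$, $\partial g$ and $\nabla f$ while its iterate moves. SCGD (see [15]) follows $g$ by plain averaging. SARAH-Compositional (see [17]) and nested SPIDER (see [18]) use the restarted estimator of [6], [10], and reach $\varepsilon$-stationarity with $\mathcal O(\varepsilon^{-3})$ calls to the Incremental First-order Oracle (IFO). Yuan and Hu [16] replace the restarts by STORM (see [5]). They obtain the same order and report better experiments.

Orders cannot separate these estimators, because $\varepsilon^{-3}$ is optimal under mean square smoothness (see [1]). A recent analysis treats them as members of one family (see [9]). We therefore ask a finer question. Proposition 3.1 of [16] reduces convergence to the time average of the squared estimation error along a path with short steps. *What is the smallest value of this average that a given number of calls can buy?*

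Theorem 1 answers this for the general fields of [16, Lemma A.1], and Theorem 2 answers it for each of the three compositional means. Corollary 3.1 shows that an optimal schedule of batch sizes must be essentially flat. Avoiding checkpoints, which [16] recommends for convenience, is thus also what optimality requires.

The difficulty is that an estimator may evaluate one component at many points, chosen adaptively, and cancel the noise between them. We find a noise for which the information about an exponential shift of the mean is exactly additive over calls, however the calls are shared among components.

The closest earlier work is in survey sampling. Patterson's estimator for repeated surveys (see [11], [4, Chapter 12]) is essentially STORM, and its limiting variance is classical. That theory, and continuations such as [7], find the best *linear unbiased* estimator for *specified* rotation patterns and a *specified* correlation. Kalman filter accounts of momentum (see [14]) likewise fix the model and the observations. Here the estimator, the sampling pattern and the noise are all free. We know of no earlier sharp constant in this setting.

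Section 2 gives the assumptions and algorithms, Section 3 the minimax analysis, and Section 4 an exact comparison with restarts. The remaining proofs are in the Supplementary Materials.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_M$ for projection onto the Euclidean ball of radius $M$. The mean of $q_i(x)$ over a minibatch $\mathcal B$, drawn with replacement, is $q(x,\mathcal B)$. The relation $A\sim A'$ means $A/A'\to1$.

**Statement of Contributions.** The least favorable field, the lower bounds and the resulting minimax constants are new to our knowledge. Several tools are borrowed:

- Sharp constants via high-dimensional Gaussian priors go back to Pinsker [12].
- The inequality for exponential sums behind Lemma A.1 is classical (see [3]).
- Lemma A.5 adapts the convex envelope formula of [2].
- Recursion (2.3) combines linearized tracking (see [13]) with the random intermediate point of [19].

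Our lower bounds concern estimation along a given path. They do not determine the best constant for finding a stationary point, since an optimizer chooses its own path. For that problem we prove only an upper bound, Corollary 3.2.

## 2 Assumptions and the Tracking Algorithms

We use the assumptions of [16]. All constants are positive, and $\mathbf E_i,\mathbf E_j$ are averages over a uniform index.

**Assumption 1 (Finite Gap).** $\Phi(x_1)-\inf\Phi\le\Delta$.

**Assumption 2 (Smoothness).** Each $\nabla f_i$ is $L_f$-Lipschitz. Each $\partial g_j$ is $L_g$-Lipschitz in Frobenius norm.

**Assumption 3 (Boundedness).** $\|\nabla f_i\|\le M_f$ and $\|\partial g_j\|\le M_g$ everywhere.

**Assumption 4 (Bounded Variance).** Everywhere,
$$\mathbf E_i\|\nabla f_i-\nabla f\|^2\le H_1,\qquad \mathbf E_j\|\partial g_j-\partial g\|_F^2\le H_2,\qquad \mathbf E_j\|g_j-g\|^2\le H_3 .$$

Then $\nabla\Phi$ is Lipschitz with constant $L_\Phi=M_fL_g+M_g^2L_f$. Without loss of generality $H_1\le M_f^2$. We put $K_g=\min(\sqrt{H_2},M_g)$, so that $\mathbf E_j\|(\partial g_j-\partial g)z\|^2\le K_g^2\|z\|^2$ for every $z$.

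As in [16, Lemma A.1], a *general field* is a mean $q=\frac1n\sum_iq_i$ of maps between Euclidean spaces such that

$$\mathbf E_i\|q_i(x)-q(x)\|^2\le\sigma^2,\qquad \mathbf E_i\|q_i(x)-q_i(x')\|^2\le L^2\|x-x'\|^2. \tag{2.1}$$

Fix $a\in(0,1]$ and a batch size $b$, and put $\rho=1-a$. Both recursions below start from a minibatch mean of size $\lceil b/a\rceil$ at $x_1$. The first is STORM, which spends two calls per index:

$$\boldsymbol q_t=\rho\,\boldsymbol q_{t-1}+q(x_t,\mathcal B_t)-\rho\,q(x_{t-1},\mathcal B_t). \tag{2.2}$$

An inner IFO call returns the pair $(g_j(x),\partial g_j(x))$, so one call per index suffices for the inner value. Draw $b$ independent pairs $(j,\zeta)$ with $\zeta$ uniform on $[0,1]$. Put $y_\zeta=x_{t-1}+\zeta(x_t-x_{t-1})$ and

$$\boldsymbol g_t=\rho\,\boldsymbol g_{t-1}+\frac1b\sum_{(j,\zeta)}\Big[a\,g_j(y_\zeta)+(\rho+a\zeta)\,\partial g_j(y_\zeta)(x_t-x_{t-1})\Big]. \tag{2.3}$$

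**Algorithm 1.** The inputs are $x_1,\eta,T$ and $(a_k,b_k)$ for $k=1,2,3$. All batches are fresh.

1. Initialize the estimates $\boldsymbol g_1$ of $g(x_1)$, $\boldsymbol G_1$ of $\partial g(x_1)$, and $\boldsymbol w_1$ of $\nabla f(\boldsymbol g_1)$.
2. For $t=1,\dots,T$:
   - Set $\boldsymbol F_t=\Pi_{M_fM_g}(\boldsymbol G_t^T\,\Pi_{M_f}\boldsymbol w_t)$ and $x_{t+1}=x_t-\eta\boldsymbol F_t$.
   - Compute $\boldsymbol g_{t+1}$ by (2.3) with $(a_3,b_3)$.
   - Compute $\boldsymbol G_{t+1}$ by (2.2) for $\partial g$ with $(a_2,b_2)$.
   - Compute $\boldsymbol w_{t+1}$ by (2.2) for $\nabla f$, along the path $(\boldsymbol g_t)$, with $(a_1,b_1)$.
3. Return a uniformly random $\widehat x\in\{x_1,\dots,x_T\}$.

## 3 Minimax Analysis of the Tracking Algorithms

**Definition 1 (Tracker).** In round $t=1,\dots,T$ a point $x_t$ is revealed, with $\|x_t-x_{t-1}\|\le h$. It may depend on everything in earlier rounds. A *tracker* then calls the oracle at points of $\operatorname{conv}\{x_1,\dots,x_t\}$ and outputs $\boldsymbol q_t$. Its indices, points, numbers of calls and outputs are arbitrary measurable, possibly randomized, functions of what it has seen. On every input it makes at most $BT$ calls in total. Its *error* is
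$$\frac1T\sum_{t=1}^T\mathbf E\|\boldsymbol q_t-q(x_t)\|^2 .$$

**Definition 2 (Minimax errors).** $\mathcal R$ is the infimum over trackers of the worst error over paths and fields satisfying (2.1), when a call returns $q_i(x)$. The errors $\mathcal R_{\partial g}$ (in Frobenius norm), $\mathcal R_{\nabla f}$ and $\mathcal R_g$ are defined likewise under Assumptions 2–4. There a call returns the full IFO pair $(g_j,\partial g_j)$ or $(f_i,\nabla f_i)$. The dimensions and the numbers of components are unrestricted.

Unless stated otherwise, limits keep the problem constants fixed and take

$$h\to0,\qquad hT\to\infty,\qquad B\to\infty. \tag{3.1}$$

This includes the tuning of [16], where $h,T,B$ have orders $\varepsilon,\varepsilon^{-2},\varepsilon^{-1}$.

We begin with the upper estimate, which is proved in Section B.

**Proposition 3.1 (Bound for the tracking error).** *Along any path that depends only on earlier rounds, recursion (2.2) satisfies*

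$$\sum_{t=1}^T\mathbf E\|\boldsymbol q_t-q(x_t)\|^2\le\frac{(2a+Ta^2)\sigma^2+\Lambda^2\sum_{t=2}^T\mathbf E\|x_t-x_{t-1}\|^2}{a(2-a)b} \tag{3.2}$$

*with $\Lambda^2=\rho L^2$. If all steps have length at most $\bar h$, recursion (2.3) satisfies (3.2) with $\sigma^2=H_3$ and $\Lambda^2=K_g^2+(2aM_g+L_g\bar h)^2$.*

The main lower bounds all come from one family of curves. For $\kappa\in\{1,2\}$ and $\delta>0$, set

$$R_\kappa=\left(\sqrt{20}+\sqrt{\frac{\kappa B}{1-e^{-2\delta}}}\right)^{-2}.$$

As $\delta\to0$ we have $R_\kappa\sim2\delta/(\kappa B)$, uniformly in $B\ge1$.

**Proposition 3.2 (Hard curves).** *Consider the path $s_t=t\delta$ in $\mathbb R$. Let a call return $u_i(s)$ if $\kappa=1$, and $(u_i(s),u_i'(s))$ if $\kappa=2$. For every $\gamma>0$ there are $n,D$ such that every tracker has error at least $(1-\gamma)R_\kappa$ on some family of $C^2$ curves $u_1,\dots,u_n:\mathbb R\to\mathbb R^D$ with*

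$$\|u_i\|\le1,\qquad\|u_i'\|\le1,\qquad\|u_i''\|\le\sqrt5 . \tag{3.3}$$

*Proof.* We use the scalar Gaussian model $Y_i=\mu+\xi_i$ of Section A. Fix $\lambda\in(0,1)$. Take $\mu=\sqrt\lambda\,U$, with $U$ from Lemma A.2. Take the $\xi_i$ to be independent copies of $\sqrt{1-\lambda}\,X$, where $X$ has covariance $\operatorname{sech}(s-s')$.

Fix a design with $N_\tau$ calls in round $\tau$, and put

$$I_t=\sum_{\tau\le t}N_\tau e^{-2\delta(t-\tau)}. \tag{3.4}$$

Apply Lemma A.3 in round $t$ with $\phi(s)=e^{s-s_t}$. Lemma A.2 gives $J_0=20/\lambda$. Lemma A.1 gives $J_i=\frac{\kappa}{1-\lambda}\sum_s\phi(s)^2$, summed over the points where index $i$ has been called so far. A call in round $\tau$ has $s\le s_\tau$. Hence the conditional variance $v_t$ of $\mu(s_t)$ satisfies

$$v_t\ge\left(\frac{20}\lambda+\frac{\kappa I_t}{1-\lambda}\right)^{-1}. \tag{3.5}$$

We have $\frac1T\sum_tI_t\le B/(1-e^{-2\delta})$. We also have $\min_\lambda\big(\frac{A}{\lambda}+\frac{A'}{1-\lambda}\big)=(\sqrt A+\sqrt{A'})^2$. So Jensen's inequality gives $\frac1T\sum_tv_t\ge R_\kappa$ for a value of $\lambda$ that does not depend on the design.

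Now take $D$ independent copies of the model and put $u_i=D^{-1/2}(Y_i^1,\dots,Y_i^D)$. The processes $Y_i,Y_i',Y_i''$ are continuous and Gaussian, with variances at most $1,1,5$. Their suprema on a compact interval are square integrable. The law of large numbers in the space of continuous functions therefore applies. For fixed $n$, with probability tending to one as $D\to\infty$, the bounds (3.3) hold on any prescribed compact interval up to any prescribed factor above one.

To make the bounds global, compose the curves with a bounded $C^2$ map $\pi:\mathbb R\to\mathbb R$ that is the identity near $[s_1,s_T]$, has $|\pi'|\le1$, and has $|\pi''|$ as small as we wish. No permitted call is affected. Multiplying the curves by a constant close to one then gives (3.3), and Lemma A.4 finishes the proof. ∎

**Theorem 1 (STORM attains the minimax constant).** *Let $\delta=Lh/\sigma$. For all $h,B,T$ we have $\mathcal R\ge\sigma^2R_1$. If $\delta\le1$, STORM with $a=\delta$ and any batch size $b$ makes at most $2bT+\lceil b/\delta\rceil$ calls and has error at most $\frac{\sigma^2}{b}\left(\delta+\frac2T\right)$. Consequently*

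$$\mathcal R\sim\frac{2\sigma Lh}{B}.$$

*Proof.* The field $q_i(x)=\sigma u_i(Lx/\sigma)$ satisfies (2.1). Along $x_t=th$, Proposition 3.2 with $\kappa=1$ gives the lower bound. For the upper bound, put $a=\delta$ in (3.2) and use $a^2+\rho\delta^2=\delta\cdot a(2-a)$. Under (3.1) the budget allows $b\sim B/2$, and the two bounds match. ∎

For comparison, the estimate in [16, Lemma A.1] gives the constant $8$.

**Theorem 2 (The three compositional means).** *Under Assumptions 2–4,*

$$\mathcal R_{\partial g}\sim\frac{2L_g\sqrt{H_2}\,h}{B},\qquad\mathcal R_{\nabla f}\sim\frac{2L_f\sqrt{H_1}\,h}{B},$$

*and (2.2) attains both. If $L_g^2H_3\ge5K_g^4$, then*

$$\mathcal R_g\sim\frac{K_g\sqrt{H_3}\,h}{B},$$

*and (2.3) attains this.*

Some condition on $L_g$ is needed in the last statement. If $L_g=0$, then Assumption 4 forces every $g_j-g$ to be constant.

*Proof.* The first two upper bounds follow from Theorem 1. The third is Proposition 3.1 with $a=K_gh/\sqrt{H_3}$ and $b\sim B$. For the lower bounds we embed the curves of Proposition 3.2.

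*Inner Jacobian.* Fix $\gamma\in(0,1)$. Repeating each coordinate many times and rescaling is an isometric embedding, and projecting an output onto its image cannot increase the error. So we may assume that all coordinates of $u_j$ and $u_j'$ are at most $\gamma^2$ in absolute value. Let $\psi(z)=\gamma\sin(z/\gamma)$ and define
$$\Psi_j(s,z)=\big(\psi(z_k)\,u_{j,k}(s)\big)_{k\le D},\qquad(s,z)\in\mathbb R\times\mathbb R^D .$$
The Jacobian consists of the column $(\psi(z_k)u_{j,k}')_k$ and the diagonal block $\operatorname{diag}(\psi'(z_k)u_{j,k})$. Hence
$$\|\Psi_j\|\le\gamma,\qquad\|\partial\Psi_j\|\le2\gamma,\qquad\|\partial\Psi_j\|_F\le1+\gamma .$$
The derivative of $\partial\Psi_j$ along a unit vector $(\alpha,\beta)$ has Frobenius norm at most
$$|\alpha|(1+\sqrt5\gamma)+\|\beta\|(\gamma^2+\gamma)\le1+5\gamma .$$
For small $\gamma$, the maps
$$g_j(x)=\frac{H_2}{(1+5\gamma)L_g}\,\Psi_j\big(L_gx/\sqrt{H_2}\big)$$
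therefore satisfy Assumptions 2–4.

Take $x_t=(th,0)$. On this line $g_j=0$, and $\partial g_j$ is an isometric image of $\sqrt{H_2}\,u_j/(1+5\gamma)$. A call thus reveals exactly one value of $u_j$. Apply Proposition 3.2 with $\kappa=1$ and $\delta=L_gh/\sqrt{H_2}$, and let $\gamma\to0$.

*Outer gradient.* Let $\Psi_i$ be the function that Lemma A.5 builds from $u_i$, and put $f_i(y)=(H_1/L_f)\Psi_i(L_fy/\sqrt{H_1})$. Then $\nabla f_i$ is $L_f$-Lipschitz and $\|\nabla f_i\|^2\le H_1\le M_f^2$. Along the first axis, $f_i=0$ and $\nabla f_i=(0,\sqrt{H_1}\,u_i)$. Apply Proposition 3.2 with $\kappa=1$ and $\delta=L_fh/\sqrt{H_1}$.

*Inner value.* Put $g_j(x)=\sqrt{H_3}\,u_j(K_gx/\sqrt{H_3})$ for $x\in\mathbb R$. Then $\|g_j\|^2\le H_3$, $\|g_j'\|\le K_g$ and $\|g_j''\|\le\sqrt5K_g^2/\sqrt{H_3}\le L_g$. Apply Proposition 3.2 with $\kappa=2$ and $\delta=K_gh/\sqrt{H_3}$. ∎

The use of Jensen's inequality after (3.5) has the following consequence.

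**Corollary 3.1 (Optimal schedules are flat).** *Suppose that trackers with predetermined numbers of calls $N_t$ have worst error $\sim2\sigma Lh/B$. Then, with $\delta=Lh/\sigma$ and $I_t$ as in (3.4),*
$$\frac1T\sum_{t=1}^T\left|\frac{2\delta I_t}{B}-1\right|\to0 .$$

A checkpoint batch that reaches the optimal accuracy by itself has size about $B/(2\delta)$. It makes $2\delta I_t/B$ jump by about one.

The next result treats two variants of the model. Part (i) is exact at a fixed step length. Part (ii) shows that calls away from the visited path can never gain more than a factor of two.

**Proposition 3.3 (Two variants).** *Let the path be fixed in advance, and let $\delta=Lh/\sigma$.*

*(i) Allow calls in round $t$ only at $x_1,\dots,x_t$. Fix $\delta<\sqrt2$ and an even integer $B$. Define $\theta>0$ by $\operatorname{sech}\theta=1-\delta^2/2$. Then the minimax error lies between*
$$\frac{\sigma^2(1-e^{-2\theta})}{(1+\sqrt B)^2}\qquad\text{and}\qquad\frac{\sigma^2(1-e^{-2\theta})}{B}+\mathcal O(1/T).$$

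*(ii) Reveal the whole path at the start and allow calls anywhere. Then the minimax error is $\sim\sigma Lh/B$ under (3.1).*

The upper value in (i) is Patterson's limiting variance. Thus, for large samples, his scheme is minimax among all sampling patterns and all estimators when only the variance and the one-step change are controlled.

Finally, the three recursions give an explicit complexity bound. Put
$$c_1=2M_g^3L_f\sqrt{H_1},\qquad c_2=2M_f^2L_g\sqrt{H_2},\qquad c_3=M_g^2L_f^2K_g\sqrt{H_3},$$
and let $C=(c_1^{1/3}+c_2^{1/3}+c_3^{1/3})^3$.

**Corollary 3.2 (IFO complexity).** *Under Assumptions 1–4, Algorithm 1 can be tuned to reach $\mathbf E\|\nabla\Phi(\widehat x)\|^2\le\varepsilon^2$ with $\big(\tfrac{3\sqrt3}{2}+o(1)\big)C\Delta\varepsilon^{-3}$ calls as $\varepsilon\to0$.*

To compare, let $\Sigma^2=M_g^2H_1+M_f^2H_2+M_g^2L_f^2H_3$. Then $C\le9\sum_kc_k\le9\sqrt5\,\Sigma L_\Phi$. Our coefficient of $\Delta\varepsilon^{-3}$ is therefore always below $53\,\Sigma L_\Phi$, with every evaluation counted. The optimized online bound stated in [17], rescaled to the same accuracy, has coefficient at least $72\,\Sigma L_\Phi$.

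## 4 An Exact Comparison

In place of simulations we compute an example. Let half of the components be
$$q_i(x)=\sigma\big(\cos(Lx/\sigma),\sin(Lx/\sigma)\big),$$
let the other half be its negative, and take $x_t=th$. The variance is $\sigma^2$ everywhere. One increment has variance $\sigma^2\omega^2$, where $\omega=2\sin(\delta/2)\sim\delta=Lh/\sigma$. We take $\delta<1/2$.

SARAH restarts with a batch of size $S$ every $\tau$ rounds. PAGE (see [8]) does so with probability $p$ in each round. In other rounds both add an increment estimated from $b$ indices. Adding variances gives the following long-run averages.

| Estimator | Error$/\sigma^2$ | Calls per round | Lower bound on the product |
|---|---|---|---|
| STORM | $\dfrac{a^2+\rho\omega^2}{(1-\rho^2)b}$ | $2b$ | $2\omega\sqrt{1-\omega^2/4}$ |
| SARAH | $\dfrac1S+\dfrac{(\tau-1)\omega^2}{2b}$ | $\dfrac{S+2b(\tau-1)}{\tau}$ | $4\omega(1-\omega)$ |
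| PAGE | $\dfrac1S+\dfrac{(1-p)\omega^2}{pb}$ | $pS+2(1-p)b$ | $4\sqrt2\,\omega(1-\sqrt2\omega)$ |

For the first row, write
$$a^2+\rho\omega^2=(1-\rho)^2(1-\omega^2/4)+(1+\rho)^2\omega^2/4$$
and use the AM–GM inequality. For the other rows, Cauchy–Schwarz bounds the products below by $(1+(\tau-1)\omega)^2/\tau$ and $(p+\sqrt2(1-p)\omega)^2/p$, and AM–GM applies again.

With $\delta$ in place of $\omega$, the error column is an upper bound for every field. The choices $\tau\sim1/\delta$, $S\sim2b/\delta$ for SARAH and $p\sim\sqrt2\delta$, $S\sim\sqrt2b/\delta$ for PAGE attain the last column asymptotically. So at equal worst-case error, SARAH needs twice as many calls as STORM, and PAGE needs $2\sqrt2$ times as many.

With $\sigma=\sqrt{H_3}$ and $L=K_g$, the example is also an admissible inner map for Theorem 2. Hence the two-point value recursion of [16], at its best tuning, has asymptotically twice the minimax error.

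## Broader Impacts

This work is theoretical. It shows where a new estimator could still save oracle calls and where it cannot. We foresee no direct ethical concerns.

# Supplementary Materials

## A Auxiliary Lemmas

Below, a *functional* $\ell$ is a finite linear combination of point values and first derivatives, and $W$ is a Brownian motion. Define

$$X(s)=\int_0^\infty k_s(r)\,dW(r),\qquad k_s(r)=\sqrt2\,e^s\exp(-e^{2s}r).$$

Its covariance is $2e^{s+s'}/(e^{2s}+e^{2s'})=\operatorname{sech}(s-s')$, and it has smooth paths. Since $\operatorname{sech}s=1-s^2/2+5s^4/24-\cdots$, the variances of $X,X',X''$ are $1,1,5$.

**Lemma A.1 (Information is additive over calls).** *Let $\ell$ involve only derivatives of order less than $\kappa$ at the points of a finite set $\mathcal S$. Let $\phi(s)=ce^s$. Then*
$$\ell(\phi)^2\le\kappa\sum_{s\in\mathcal S}\phi(s)^2\cdot\operatorname{Var}\ell(X).$$

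*Proof.* We may take $c=1$. Let $\mathcal V\subset L^2(0,\infty)$ be spanned by the functions $r^p\exp(-e^{2s}r)$ with $s\in\mathcal S$ and $0\le p<\kappa$. Differentiation in $r$ maps $\mathcal V$ to itself. It is triangular in this basis, with trace $-\kappa\sum_{\mathcal S}e^{2s}$. For an orthonormal basis $(P_k)$ of $\mathcal V$ we therefore have

$$\sum_kP_k(0)^2=-2\sum_k\int_0^\infty P_kP_k'\,dr=2\kappa\sum_{s\in\mathcal S}e^{2s}.$$

Let $P(r)$ be the result of applying $\ell$ to $s\mapsto k_s(r)$. Then $P\in\mathcal V$, $P(0)=\sqrt2\,\ell(\phi)$ and $\|P\|_{L^2}^2=\operatorname{Var}\ell(X)$. Cauchy–Schwarz gives $P(0)^2\le\|P\|_{L^2}^2\sum_kP_k(0)^2$, which is the claim. ∎

**Lemma A.2 (The prior).** *The process*
$$U(s)=\sqrt{8/45}\int_{-\infty}^s(s-r)^3e^{-(s-r)}\,dW(r)$$
*has $C^2$ paths, and $U,U',U''$ have variances $1,\frac15,\frac15$. If $\ell$ is supported in $(-\infty,s_*]$ and $\phi(s)=e^{s-s_*}$, then $\ell(\phi)^2\le20\operatorname{Var}\ell(U)$.*

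*Proof.* The kernel $r^3e^{-r}\mathbf 1_{r\ge0}$ has three derivatives in $L^2(\mathbb R)$, which gives $C^2$ paths. The kernel and its first two derivatives have squared norms $45/8$, $9/8$ and $9/8$.

Let $Z=\int_{-\infty}^{s_*}e^{r-s_*}dW(r)$, which has variance $1/2$. Since $\int_0^\infty r^3e^{-2r}dr=3/8$, we get $\operatorname{Cov}(U(s),Z)=\phi(s)/\sqrt{40}$ for $s\le s_*$. Thus
$$\ell(\phi)^2/40=\operatorname{Cov}(\ell(U),Z)^2\le\tfrac12\operatorname{Var}\ell(U).\qquad∎$$

A *Gaussian model* consists of independent centered Gaussian processes $\mu,\xi_1,\xi_2,\dots$, where the $\xi_i$ have a common law and variance at most one. A call to index $i$ observes $Y_i=\mu+\xi_i$ at a point, together with its derivative if $\kappa=2$. A *design* is a list of calls, each with a round, an index and a point. For a fixed design, $v_t$ is the conditional variance of $\mu(s_t)$ given the observations of rounds $1,\dots,t$.

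**Lemma A.3 (Test functions).** *Fix a design and a round $t$. Let $\mathcal L_i$ be the span of the functionals observed so far for index $i$. Let $\mathcal L_0$ be the span of all of these and of evaluation at $s_t$. Suppose that $\phi(s_t)=1$ and*
$$\ell(\phi)^2\le J_0\operatorname{Var}\ell(\mu)\ \text{ on }\mathcal L_0,\qquad\ell(\phi)^2\le J_i\operatorname{Var}\ell(\xi_i)\ \text{ on }\mathcal L_i .$$
*Then $v_t\ge1/\sum_{i\ge0}J_i$.*

*Proof.* The conditional mean of $\mu(s_t)$ has the form $\sum_{i\ge1}\ell_i(Y_i)$ with $\ell_i\in\mathcal L_i$. Let $\ell_0$ be evaluation at $s_t$ minus $\sum_{i\ge1}\ell_i$. By independence,
$$v_t=\operatorname{Var}\ell_0(\mu)+\sum_{i\ge1}\operatorname{Var}\ell_i(\xi_i).$$
Also $\sum_{i\ge0}\ell_i(\phi)=1$. Cauchy–Schwarz gives $1\le v_t\sum_{i\ge0}J_i$. ∎

**Lemma A.4 (From designs to trackers).** *Take $D$ independent copies of a Gaussian model, and put $u_i=D^{-1/2}(Y_i^1,\dots,Y_i^D)$ for $i\le n$. Suppose that $\frac1T\sum_tv_t\ge R>0$ for every permitted design. Suppose also that, for each $n$, the family $(u_i)$ lies in a given class with probability tending to one as $D\to\infty$. Then for every $\gamma>0$ there are $n,D$ such that every tracker has error at least $(1-\gamma)R$ on some member of the class.*

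*Proof.* Condition on the tracker's random bits. Given the answers so far, the next call is fixed, and it observes the same linear functionals in all $D$ copies. By induction on the calls, the copies remain conditionally independent and Gaussian. Their common covariance is the one belonging to the realized design, regarded as fixed.

Write $\boldsymbol\mu=D^{-1/2}(\mu^1,\dots,\mu^D)$. For a centered Gaussian $G$ and a constant $c$, the variable $|G+c|$ stochastically dominates $|G|$. Hence, given rounds $1,\dots,t$, the variable $\|\boldsymbol q_t-\boldsymbol\mu(s_t)\|^2$ dominates $v_t\chi_D^2/D$.

Fix $\beta\in(0,1)$. Outside an event of probability at most $T\,\mathbf P(\chi_D^2<(1-\beta)D)$, we get
$$\frac1T\sum_t\|\boldsymbol q_t-\boldsymbol\mu(s_t)\|^2\ge(1-\beta)\frac1T\sum_tv_t\ge(1-\beta)R .$$

The actual target is $\bar u=\frac1n\sum_iu_i$. By the law of large numbers, $\|\bar u(s_t)-\boldsymbol\mu(s_t)\|^2\le2/n$ for all $t$, with probability tending to one. For large $n$, Minkowski's inequality then bounds the realized loss below by $(\sqrt{(1-\beta)R}-\sqrt{2/n})^2$.

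This bound and membership in the class hold together with probability tending to one, uniformly over trackers. Choose $\beta$ small, then $n$ large, then $D$ large, and average over the random family. ∎

**Lemma A.5 (A curve as a gradient).** *Let $u:\mathbb R\to\mathbb R^D$ be $1$-Lipschitz with $\|u\|\le1$. There is a function $\Psi:\mathbb R^{1+D}\to\mathbb R$ with $1$-Lipschitz gradient such that $\|\nabla\Psi\|\le1$, $\Psi(s,0)=0$ and $\nabla\Psi(s,0)=(0,u(s))$.*

*Proof.* For $y=(r,z)$ put
$$P_s^\pm(y)=\langle u(s),z\rangle\pm\tfrac12\big((r-s)^2+\|z\|^2\big).$$
Then $P_s^-\le\frac12$ and $P_s^+\ge-\frac12$. Moreover $P_s^-\le P_{s'}^+$ for all $s,s'$, because
$$\langle u(s)-u(s'),z\rangle\le\|z\|^2+\tfrac14(s-s')^2\le\|z\|^2+\tfrac12(r-s)^2+\tfrac12(r-s')^2 .$$

Let $A=\min(\frac12,\inf_sP_s^+)+\frac12\|y\|^2$, let $\Gamma$ be its convex envelope, and put $\Psi=\Gamma-\frac12\|y\|^2$. Both $P_s^-+\frac12\|y\|^2$ and $\frac12\|y\|^2-\frac12$ are convex minorants of $A$. Therefore
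$$\max(-\tfrac12,P_s^-)\le\Psi\le\min(\tfrac12,P_s^+).$$
This gives the value and gradient at $(s,0)$.

The function $A-\|y\|^2$ is an infimum of concave functions, so $A(y+e)+A(y-e)-2A(y)\le2\|e\|^2$. Shifting all points of a convex combination by $\pm e$ shows that $\Gamma$ obeys the same inequality. Since $\Gamma$ is convex,
$$|\Psi(y+e)+\Psi(y-e)-2\Psi(y)|\le\|e\|^2 .$$
Every mollification of $\Psi$ thus has Hessian between $-I$ and $I$, so $\nabla\Psi$ exists and is $1$-Lipschitz. Finally, with $e=\nabla\Psi(y)$, we get $\|e\|^2\le\Psi(y+e)-\Psi(y-e)\le1$. ∎

## B Proof of Proposition 3.1

Write $e_t=\boldsymbol q_t-q(x_t)$, $z_t=x_t-x_{t-1}$, $\tilde q_i=q_i-q$ and $V=\mathbf E_i\|\tilde q_i\|^2$. For (2.3), read $g$ for $q$. Both recursions add to $\rho\boldsymbol q_{t-1}$ the mean of $b$ conditionally independent copies of a vector $Z$. We claim that $Z$ has conditional mean $q(x_t)-\rho q(x_{t-1})$ and conditional variance at most

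$$aV(x_t)-a\rho V(x_{t-1})+\Lambda^2\|z_t\|^2. \tag{B.1}$$

For (2.2) the mean is clear. For the variance, apply the identity
$$\|u-\rho v\|^2=a\|u\|^2-a\rho\|v\|^2+\rho\|u-v\|^2$$
to $u=\tilde q_i(x_t)$ and $v=\tilde q_i(x_{t-1})$. Centering does not increase the second moment of the increment, so (2.1) gives (B.1).

For (2.3), let $\beta(\zeta)=\rho+a\zeta\le1$. Then $Z=\frac{d}{d\zeta}[\beta(\zeta)g_j(y_\zeta)]$, which gives the mean. Given $\zeta$, the variance over $j$ equals
$$a\frac{d}{d\zeta}\big[\beta(\zeta)V(y_\zeta)\big]+\beta(\zeta)^2\,\mathbf E_j\|(\partial g_j-\partial g)(y_\zeta)z_t\|^2 .$$
Its integral over $\zeta$ is at most $aV(x_t)-a\rho V(x_{t-1})+K_g^2\|z_t\|^2$. The mean of $Z$ given $\zeta$ is Lipschitz in $\zeta$, with constant $(2aM_g+L_g\bar h)\|z_t\|$. The law of total variance gives (B.1).

Now $\chi_t=e_t-\rho e_{t-1}$ is a martingale difference. When we sum (B.1), each interior $V(x_t)$ has coefficient $a-a\rho=a^2$. Hence

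$$\sum_{t=2}^T\mathbf E\|\chi_t\|^2\le\frac1b\Big[(a+Ta^2)\sigma^2+\Lambda^2\sum_{t=2}^T\mathbf E\|z_t\|^2\Big]. \tag{B.2}$$

Summing $\mathbf E\|e_t\|^2=\rho^2\mathbf E\|e_{t-1}\|^2+\mathbf E\|\chi_t\|^2$ gives
$$(1-\rho^2)\sum_{t=1}^T\mathbf E\|e_t\|^2\le\mathbf E\|e_1\|^2+\sum_{t=2}^T\mathbf E\|\chi_t\|^2 .$$
Since $\mathbf E\|e_1\|^2\le a\sigma^2/b$ and $1-\rho^2=a(2-a)$, this is (3.2). ∎

## C Proof of Corollary 3.1

Take $\kappa=1$ and $\lambda=\delta$ in (3.5), and put
$$y_t=\frac{2\delta}{B}\Big(\frac{20}{\delta}+\frac{I_t}{1-\delta}\Big).$$
The time average of $y_t$ is at most $1+o(1)$.

Apply Lemma A.4, as in Proposition 3.2, to the designs with the given schedule. It shows that the worst error is at least $2\sigma^2\delta/B$ times the average of $1/y_t$. By hypothesis, that average is also at most $1+o(1)$.

So the average of $(y_t-1)^2/y_t=y_t-2+1/y_t$ tends to zero. By Cauchy–Schwarz, the average of $|y_t-1|$ does too. Finally, the average of $|y_t-2\delta I_t/B|$ is $40/B+\mathcal O(\delta)$, which tends to zero. ∎

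## D Proof of Proposition 3.3

**(i) Lower bound.** Let $s_t=t\theta$. Take $\mu$ distributed as $\sqrt\lambda X$ and $\xi_i$ as $\sqrt{1-\lambda}X$. Only the points $s_1,\dots,s_t$ occur by round $t$, so Lemma A.1 also applies to the prior. With $\phi(s)=e^{s-s_t}$ it allows $J_0=1/(\lambda(1-e^{-2\theta}))$. The argument for (3.5), Jensen's inequality and the best $\lambda$ give
$$\frac1T\sum_tv_t\ge\frac{1-e^{-2\theta}}{(1+\sqrt B)^2}.$$

As $D\to\infty$, we have $\|u_i(s_t)\|^2\to1$ and $\|u_i(s_t)-u_i(s_{t-1})\|^2\to2-2\operatorname{sech}\theta=\delta^2$. Put $q_i(th)=\sigma u_i(s_t)$, interpolate linearly, and extend by constants. After multiplication by a constant close to one, (2.1) holds with probability tending to one. Lemma A.4 applies.

**(i) Upper bound.** Run (2.2) with $\rho=e^{-\theta}$, $b=B/2$ and an initial batch of size $b$. Here $\delta^2=2(1-\rho)^2/(1+\rho^2)$, so
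$$\frac{a^2+\rho\delta^2}{1-\rho^2}=\tanh\theta .$$
By Section B, the error is at most $\sigma^2\tanh\theta/b+\mathcal O(1/T)$.

Because the path is fixed, we may draw $\mathcal B_{t+1}$ and evaluate it at $x_t$ already in round $t$. This keeps the cost at $B$ calls per round. Output
$$\frac{\boldsymbol q_t+\tanh\theta\cdot q(x_t,\mathcal B_{t+1})}{1+\tanh\theta}.$$
The two estimates are independent and unbiased. Up to $\mathcal O(1/T)$, the error is therefore at most
$$\frac{\sigma^2}{b}\cdot\frac{\tanh\theta}{1+\tanh\theta}=\frac{\sigma^2(1-e^{-2\theta})}{B}.$$

**(ii) Upper bound.** Run STORM forward and backward along the path, using the same batches $\mathcal B_2,\dots,\mathcal B_T$ and independent initial batches. At time $t$ the two runs have used disjoint batches, so they are independent. Their average has half the error bound of Theorem 1, at asymptotically the same cost.

**(ii) Lower bound.** Let $s_t=t\delta$ and $\phi_k(s)=e^{-|s-k\delta|}$. With independent standard Gaussians $Z_k$, put
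$$\widetilde X=\sqrt{\tanh\delta}\,\sum_{k\in\mathbb Z}Z_k\phi_k .$$
Take $\mu$ distributed as $\sqrt\lambda\widetilde X$ and $\xi_i$ as $\sqrt{1-\lambda}\widetilde X$.

We have $\sum_k\phi_k^2\le\coth\delta$, and $|\phi_k'|=\phi_k$ off the lattice. The law of large numbers on each cell gives $\|u_i\|,\|u_i'\|\le1+o(1)$ on $[s_1,s_T]$ as $D\to\infty$. We extend the curves by constants, so a call outside this interval is a call at an endpoint.

Suppose index $i$ is called $n_i$ times in all. As $\ell$ ranges over the span of these evaluations, the sequences $(\ell(\phi_k))_k$ form a subspace of $\ell^2(\mathbb Z)$ of dimension at most $n_i$. Let $Q^i$ be its orthogonal projector. Then
$$\ell(\phi_t)^2\le Q^i_{tt}\sum_k\ell(\phi_k)^2=Q^i_{tt}\coth\delta\cdot\operatorname{Var}\ell(\widetilde X).$$
For the prior, the same inequality holds with $1$ in place of $Q^i_{tt}$. Lemma A.3 with $\phi=\phi_t$ gives
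$$v_t\ge\tanh\delta\cdot\Big(\frac1\lambda+\frac{\sum_iQ^i_{tt}}{1-\lambda}\Big)^{-1}.$$
Since $\sum_{t,i}Q^i_{tt}\le\sum_in_i\le BT$, Jensen's inequality and the best $\lambda$ give $\frac1T\sum_tv_t\ge\tanh\delta/(1+\sqrt B)^2$. Apply Lemma A.4 and rescale as in Theorem 1. ∎

## E Proof of Corollary 3.2

Index the estimates $\boldsymbol w,\boldsymbol G,\boldsymbol g$ by $k=1,2,3$. Their targets are $\nabla f(\boldsymbol g_t)$, $\partial g(x_t)$ and $g(x_t)$. Let $\mathcal E_k$ be their time-averaged mean square errors. Put $\sigma_k=\sqrt{H_k}$ and
$$(L_k)=(L_fM_g,\ L_g,\ K_g),\qquad(A_k)=(M_g,\ M_f,\ M_gL_f),\qquad(\nu_k)=(2,2,1).$$
Then $c_k=\nu_kA_k^2\sigma_kL_k$. Fix $\gamma>0$ and choose
$$\eta=\sqrt\varepsilon,\qquad h=\frac{\eta\varepsilon}{\sqrt3},\qquad B=(1+\gamma)\frac{3Ch}{2\varepsilon^2},\qquad T=\Big\lceil\frac{3\Delta}{\eta\varepsilon^2}\Big\rceil,$$
$$a_k=\frac{L_kh}{\sigma_k},\qquad b_k=\Big\lceil\frac{B}{\nu_k}\Big(\frac{c_k}{C}\Big)^{1/3}\Big\rceil .$$
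As $\varepsilon\to0$ we have $a_k\to0$, $b_k\to\infty$ and $a_kT\to\infty$. The number of calls is therefore
$$(1+o(1))BT=(1+\gamma+o(1))\tfrac{3\sqrt3}{2}C\Delta\varepsilon^{-3}.$$

Let $P=\frac1T\sum_t\mathbf E\|\boldsymbol F_t\|^2$ and $Q=h^2+\eta^2P$. Every step has length at most $\eta M_fM_g$, which tends to zero. So for $k=2,3$, Proposition 3.1 gives

$$\mathcal E_k\le(1+o(1))\frac{\sigma_kL_kQ}{2b_kh}. \tag{E.1}$$

For $k=1$ the path is $(\boldsymbol g_t)$. In the notation of Section B,
$$\boldsymbol g_t-\boldsymbol g_{t-1}=g(x_t)-g(x_{t-1})-a_3e_{t-1}+\chi_t .$$
By (E.1) for $k=3$ and by (B.2), the last two terms have time-averaged mean square $o(Q)$. The increments of $\boldsymbol g_t$ thus have time-averaged mean square at most $M_g^2\eta^2P+o(Q)$. Proposition 3.1 now gives (E.1) for $k=1$ as well.

The projections are nonexpansive and fix $\nabla f(\boldsymbol g_t)$ and $\nabla\Phi(x_t)$. Hence
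$$\|\boldsymbol F_t-\nabla\Phi(x_t)\|\le M_g\|\boldsymbol w_t-\nabla f(\boldsymbol g_t)\|+M_f\|\boldsymbol G_t-\partial g(x_t)\|_F+M_gL_f\|\boldsymbol g_t-g(x_t)\| .$$
Minkowski's inequality and (E.1) yield
$$\frac1T\sum_t\mathbf E\|\boldsymbol F_t-\nabla\Phi(x_t)\|^2\le\Big(\sum_kA_k\sqrt{\mathcal E_k}\Big)^2\le(1+o(1))\frac{CQ}{2hB}=\frac{1+o(1)}{1+\gamma}\Big(\frac{\varepsilon^2}{3}+P\Big).$$

Smoothness of $\Phi$ gives
$$\Phi(x_{t+1})\le\Phi(x_t)-\frac\eta2\Big(\|\nabla\Phi(x_t)\|^2+(1-L_\Phi\eta)\|\boldsymbol F_t\|^2-\|\boldsymbol F_t-\nabla\Phi(x_t)\|^2\Big).$$
Summing over $t$, we obtain
$$\mathbf E\|\nabla\Phi(\widehat x)\|^2\le\frac{2\varepsilon^2}{3}+\frac{1+o(1)}{1+\gamma}\Big(\frac{\varepsilon^2}{3}+P\Big)-(1-L_\Phi\eta)P .$$
For small $\varepsilon$ the right side is at most $\varepsilon^2$. Since $\gamma$ was arbitrary, the claim follows. ∎
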